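\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ab}{\bar{A}}
\newcommand{\At}{\tilde{A}}
\newcommand{\Ah}{\hat{A}_T}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\title{Transfer Learning for Matrix Completion\\ without Matrix Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
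\maketitle

\begin{abstract}
Liu, Xie and Weng proved that their transfer learning estimator for matrix completion, TransMC, converges at a rate with no logarithmic factor. Their proof depends on the sharp matrix concentration theory of Brailovskaya and van Handel. We give a short proof that uses no matrix concentration inequality, no truncation of the noise and no peeling. The curvature of the squared loss makes it enough to bound the spectral norm of the noise with exponentially \emph{small} probability, and such a bound follows from a one-paragraph induction on determinants. The proof also removes the sample size requirements and two of the conditions on the sampling distributions, and it improves the failure probability from $1/d$ to $2e^{-d}$, where $d$ is the sum of the dimensions.
\end{abstract}

\section{Introduction}

A large matrix is often observed at only a few entries, while data on similar matrices are at hand. \emph{Transfer learning} asks how to use such data. In matrix completion, the target is a matrix $A_0\in\Rb^{m_1\times m_2}$ of rank $r$, the sources are matrices $A_1,\ldots,A_K$ close to it, and the observations are
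\begin{equation}\label{model}
Y_i^{(k)}=\la X_i^{(k)},A_k\ra+\xi_i^{(k)},\qquad i\in[n_k],\quad k=0,1,\ldots,K,
\end{equation}
where $X_i^{(k)}$ selects a random entry and $\xi_i^{(k)}$ is noise. \citet{lxw} introduced an estimator for this problem, TransMC, which first pools the data and then corrects the bias, as is done in sparse regression \citep{bastani,licaili,tian}. Their main theorem (Theorem 4.1 there) bounds its error with no factor of $\log d$, where $d=m_1+m_2$. This is what allows the bound to meet their minimax lower bound.

The logarithm has been the main obstacle in this literature. The classical analyses of nuclear norm penalization \citep{klt,nw,klopp14} take the penalty level above the spectral norm of a noise matrix, and lose $\log d$ when estimating that norm. \citet{klopp15} obtains a bound without the logarithm for a thresholding method when entries are revealed independently. For sampling with replacement, \citet{lw} remove it using the universality theory of \citet{bvh24}. \citet{lxw} take the same route. They apply that theory to three random matrices, truncate the noise to do so, and prove restricted strong convexity from Talagrand's inequality for empirical processes and a two-parameter peeling. Theirs is the only proof of the theorem that we know. One could try to shorten it using the norm bounds of \citet{bvh16} or \citet{tropp}, but it would still rest on a sharp theorem about the typical norm of a random matrix.

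Our proof differs in three respects. First, it never estimates the typical norm. The squared loss absorbs a change of Euclidean length $O(\sqrt d)$ in the noise vector, so by Gaussian concentration the desired norm bound need only hold with probability $2^{-d}$. Second, this weak bound has an elementary proof by Schur complements. Third, the noise, the source heterogeneity and restricted strong convexity are handled by one exponential moment. The result is a single inequality for the loss, which serves both steps of TransMC. The deepest fact used without proof is the Pr\'ekopa--Leindler inequality.

Several ingredients come from earlier work. \citet[Theorem 1.4]{as} prove a small-ball bound of order $e^{-Cd}$ for general Gaussian matrix series, using a determinant weight and a matrix-weighted Poincar\'e inequality; see also \citet{bk}. We need only independent entries, and then the induction of \citet{hl} for the matching polynomial suffices. The link between that polynomial and expected determinants is due to \citet{gg}. Vertex-by-vertex arguments also appear in recent work on graph signings \citep{jss}, and we claim no priority for the small-ball bound. The passage from Gaussian measure to Gaussian distance is the inequality of \citet{maurey}, and a similar step is used in discrepancy theory \citep{rothvoss}. Symmetrization with a negative quadratic term is taken from \citet{lrs}, and the contraction and comparison principles from \citet[Chapter 4]{lt}. Penalty levels below the dual norm of the noise are familiar for the Lasso \citep{blt}. Our deterministic argument condenses that of \citet{lxw}. The contribution here is the reduction of the matrix completion bound to a small-ball estimate.

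Section~\ref{sec:setup} lists the assumptions and notation, and Section~\ref{sec:method} recalls the estimator. Section~\ref{sec:theory} states the theorem and compares it with the original. After a brief discussion in Section~\ref{sec:discussion}, the complete proof is given in Section~\ref{sec:proofs}.

\section{Problem Setup}\label{sec:setup}

All pairs $(X_i^{(k)},Y_i^{(k)})$ in \eqref{model} are independent. The sampling matrix $X_i^{(k)}$ equals $e_je_l^T$ with probability $P^{(k)}_{jl}$, for $j\in[m_1]$ and $l\in[m_2]$. The law of $\xi_i^{(k)}$ may depend on $X_i^{(k)}$. Put
\[
m=m_1\wedge m_2,\qquad M=m_1\vee m_2,\qquad N=\sum_{k=0}^Kn_k,\qquad \alpha_k=\frac{n_k}{N},\qquad \Ab=\sum_{k=0}^K\alpha_kA_k.
\]
Each assumption below is all or part of the assumption with the same number in \citet{lxw}, whose names for the constants we keep. The first two concern the matrices.

\begin{assumption}\label{as:close}
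$\|A_k-A_0\|_*\le h$ for every $k\in[K]$.
\end{assumption}

\begin{assumption}\label{as:rank}
$A_0$ has rank $r\ge1$, and $\|A_k\|_\infty\le a$ for $k=0,\ldots,K$.
\end{assumption}

The next two concern the sampling and the noise.

\begin{assumption}\label{as:sampling}
For every $k$, all entries of $P^{(k)}$ are at least $1/(\mu m_1m_2)$, where $\mu\ge1$, and all row and column sums of $P^{(k)}$ are at most $L_1/m$. (This forces $L_1\ge1$.)
\end{assumption}

\begin{assumption}\label{as:noise}
Almost surely, $\Eb[\xi_i^{(k)}\mid X_i^{(k)}]=0$ and $\Eb[\exp(t\xi_i^{(k)})\mid X_i^{(k)}]\le\exp(L_3^2v^2t^2)$ for all $t\in\Rb$.
\end{assumption}

The last one limits the effect of unequal sampling distributions.

\begin{assumption}\label{as:hetero}
$\bigl\|\sum_{k=0}^K\alpha_kP^{(k)}\odot(A_k-\Ab)\bigr\|\le L_4a/\sqrt{Nm}$.
\end{assumption}

\subsection{Notation}

\begin{itemize}
\item $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ are the spectral, nuclear and Frobenius norms, and $\|\cdot\|_\infty$ is the largest absolute entry. We write $\la A,B\ra=\operatorname{tr}(A^TB)$, use $\odot$ for the entrywise product, and use $\dist$ for Euclidean distance.
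\item $\sigma=a\vee v$ and $\kappa=\mu m_1m_2$.
\item The pooled loss and the target loss are
\[
\cL(A)=\frac1N\sum_{k=0}^K\sum_{i=1}^{n_k}\bigl(Y_i^{(k)}-\la X_i^{(k)},A\ra\bigr)^2,\qquad
\cL_0(A)=\frac1{n_0}\sum_{i=1}^{n_0}\bigl(Y_i^{(0)}-\la X_i^{(0)},A\ra\bigr)^2.
\]
\end{itemize}

\section{Methodology}\label{sec:method}

Given $\lambda_1,\lambda_2>0$, the TransMC algorithm of \citet{lxw} solves two convex programs:
\begin{align}
\text{pooling step:}\qquad&\At\in\argmin_{\|A\|_\infty\le a}\bigl\{\cL(A)+\lambda_1\|A\|_*\bigr\},\label{step1}\\
\text{debiasing step:}\qquad&\Ah\in\argmin_{\|A\|_\infty\le a}\bigl\{\cL_0(A)+\lambda_2\|A-\At\|_*\bigr\}.\label{step2}
\end{align}
The first estimates $\Ab$, and the second uses the target data to move that estimate towards $A_0$. In the original description, \eqref{step2} is written in terms of the correction $\Ah-\At$. Everything below holds for any choice of minimizers.

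\section{Theory}\label{sec:theory}

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{as:close}--\ref{as:hetero} hold, and let $n_0/N\ge c_0$ for some $c_0\in(0,1]$. There is a constant $C_0$, depending only on $L_1,L_3,L_4$, with the following property. If $C_1,C_2\ge C_0$ and
\[
\lambda_1=\frac{C_1\sigma}{\sqrt{Nm}},\qquad\lambda_2=\frac{C_2\sigma}{\sqrt{n_0m}},
\]
then, with probability at least $1-2e^{-d}$,
\begin{equation}\label{rate}
\frac{\|\Ah-A_0\|_F^2}{m_1m_2}\le C_3\left\{\frac{\mu^2\sigma^2rM}{N}+\Bigl(C_h\wedge\frac{h^2}{m_1m_2}\Bigr)\right\},
\qquad C_h=\sqrt{\frac{h^2}{m_1m_2}\cdot\frac{\mu^2\sigma^2M}{n_0}},
\end{equation}
where $C_3=(3C_2^2+84C_1C_2+30C_2)/c_0$.
\end{theorem}

\noindent Three remarks relate this statement to the original.

\begin{itemize}
\item[1.] Theorem~\ref{thm:rate} contains Theorem 4.1 of \citet{lxw}. The estimator, the tuning and the rate are the same, and $2e^{-d}\le1/d$. The convention $r\ge1$ is also theirs.

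\item[2.] The original theorem has the following further hypotheses, which we do not need:
\begin{gather*}
n\ge m\log^4d\,(\log n+\log d)\quad\text{for }n\in\{n_0,N\},\qquad \frac{n_0}{N}\ge\frac{a^2\log d}{\sigma^2rM},\\
\max_{k,j,l}P^{(k)}_{jl}\le\frac{L_2}{m\log^3d},\qquad
\max_{j,l}\frac{\sum_k\alpha_kP^{(k)}_{jl}}{P^{(0)}_{jl}}\le L_5.
\end{gather*}

\item[3.] In this generality the penalty need not dominate the noise. Take $K=0$, $m_1=m_2=m$, $N\ge m\log^2m$, $a=v=1$ and standard Gaussian noise. Sample uniformly from the diagonal with probability $1/2$, and uniformly from the whole matrix otherwise, so that $\mu=2$ and $L_1=1$. Given the locations, the diagonal entries of $\Sigma=N^{-1}\sum_i\xi_i^{(0)}X_i^{(0)}$ are independent Gaussians, typically with variances of order $1/(Nm)$. Hence $\|\Sigma\|$ is at least of order $\sqrt{\log m/(Nm)}\gg\lambda_1$ with probability tending to one as $m\to\infty$. The spectral norm bound behind the earlier proofs is false here, and \eqref{rate} still holds.
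\end{itemize}

\section{Discussion}\label{sec:discussion}

The rate of TransMC does not depend on sharp information about the typical spectrum of the noise. The price for doing without that information is a remainder of order $\sigma^2d/N$ in the lower bound for the loss. This is harmless, since estimating even a rank-one matrix costs as much. We have kept the balance condition $n_0/N\ge c_0$ of the original theorem. The minimax lower bound and the source selection theorem of \citet{lxw} are separate results, which we do not revisit.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:rate}}

All the probability is contained in the following lemma, which is proved in Section~\ref{sec:technical}.

\begin{lemma}\label{lem:loss}
There is $C_0=C_0(L_1,L_3,L_4)$ such that, for $\lambda\ge C_0\sigma/\sqrt{Nm}$, with probability at least $1-e^{-d}$,
\begin{equation}\label{loss}
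\cL(A)-\cL(\Ab)\ge\frac{\|A-\Ab\|_F^2}{3\kappa}-\frac\lambda2\|A-\Ab\|_*-\kappa\lambda^2
\qquad\text{for all $A$ with }\|A\|_\infty\le a.
\end{equation}
\end{lemma}

Apply the lemma to the pooled data with $\lambda=\lambda_1$. Apply it also to the target data alone with $\lambda=\lambda_2$. This is the case $K=0$, in which $(\cL,\Ab,N)$ becomes $(\cL_0,A_0,n_0)$ and Assumption~\ref{as:hetero} is trivial. Both conclusions hold with probability at least $1-2e^{-d}$, and we work on this event.

\subsubsection{Analysis of the pooling step}

Let $B=\At-\Ab$ and $B^\perp=(I-\Pi_1)B(I-\Pi_2)$, where $\Pi_1,\Pi_2$ are the orthogonal projections onto the column and row spaces of $A_0$. Then $\|A_0+B^\perp\|_*=\|A_0\|_*+\|B^\perp\|_*$, while $B-B^\perp$ has rank at most $2r$ and Frobenius norm at most $\|B\|_F$. Hence
\[
\|A_0+B\|_*\ge\|A_0\|_*+\|B\|_*-2\|B-B^\perp\|_*\ge\|A_0\|_*+\|B\|_*-\sqrt{8r}\,\|B\|_F.
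\]
Since $\|\Ab-A_0\|_*\le h$, it follows that $\|\At\|_*-\|\Ab\|_*\ge\|B\|_*-\sqrt{8r}\,\|B\|_F-2h$. The matrix $\Ab$ is feasible in \eqref{step1}, so $\cL(\At)-\cL(\Ab)+\lambda_1(\|\At\|_*-\|\Ab\|_*)\le0$. Inserting \eqref{loss} and maximizing over $\|B\|_F$ gives
\[
\frac{\lambda_1}2\|B\|_*\le2\lambda_1h+\kappa\lambda_1^2+\lambda_1\sqrt{8r}\,\|B\|_F-\frac{\|B\|_F^2}{3\kappa}\le2\lambda_1h+7\kappa r\lambda_1^2.
\]
Therefore
\begin{equation}\label{pooled}
\|\At-A_0\|_*\le5h+14\kappa r\lambda_1.
\end{equation}

\subsubsection{Analysis of the debiasing step}

Let $E=\Ah-A_0$. The matrix $A_0$ is feasible in \eqref{step2}, so
\[
\cL_0(\Ah)-\cL_0(A_0)\le\lambda_2\bigl(\|A_0-\At\|_*-\|\Ah-\At\|_*\bigr)\le\lambda_2\bigl(2\|\At-A_0\|_*-\|E\|_*\bigr).
\]
By \eqref{loss} for the target data and by \eqref{pooled},
\[
\frac{\|E\|_F^2}{3\kappa}\le\kappa\lambda_2^2+28\kappa r\lambda_1\lambda_2+10\lambda_2h.
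\]
Put $\rho=\mu^2\sigma^2M/n_0$. Then $\mu\kappa\lambda_2^2=C_2^2\rho$, $\mu\kappa\lambda_1\lambda_2\le C_1C_2\rho$ and $\mu\lambda_2h=C_2C_h$. Multiplying by $3\mu$, we get
\[
\frac{\|E\|_F^2}{m_1m_2}\le(3C_2^2+84C_1C_2)\,r\rho+30C_2C_h.
\]
As $C_h$ is the geometric mean of $\rho$ and $h^2/(m_1m_2)$, we have $C_h\le\rho+\bigl(C_h\wedge\frac{h^2}{m_1m_2}\bigr)$. Together with $\rho\le r\rho\le\mu^2\sigma^2rM/(c_0N)$, this proves \eqref{rate}.\qed

\subsection{Technical lemmas}\label{sec:technical}

From now on, we list the pooled observations as $(X_i,Y_i)$, $i\in[N]$, with noise variables $\xi_i$. For a matrix $B$ we abbreviate $x_i=\la X_i,B\ra$. The uniform signs $\varepsilon_i$ and the standard Gaussians $g_i$ are independent of each other and of the data.

\subsubsection{Small-ball analysis}

\begin{lemma}\label{lem:smallball}
Let $G$ be an $m_1\times m_2$ matrix with independent centered entries whose variances sum to at most $1/4$ along every row and every column. Then $\Pb(\|G\|<1)\ge2^{-d}$.
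\end{lemma}

\begin{proof}
Let $W=\bigl(\begin{smallmatrix}0&G\\G^T&0\end{smallmatrix}\bigr)$, whose largest eigenvalue is $\|G\|$. For $S\subseteq[d]$, let $W_S$ be the principal submatrix on $S$, and put
\[
\Phi_S=\det(I-W_S)\,\mathbf 1\{I-W_S\text{ is positive definite}\},\qquad\Phi_\emptyset=1.
\]
The eigenvalues of $I-W_S$ have mean one, so $0\le\Phi_S\le1$ by the AM--GM inequality. Thus $\Pb(\|G\|<1)\ge\Eb\Phi_{[d]}$, and it suffices to show that $\Eb\Phi_{S\cup\{j\}}\ge\frac12\Eb\Phi_S$ whenever $j\notin S$.

We use induction on $|S|$, the case $S=\emptyset$ being clear. Let $w=(W_{jl})_{l\in S}$, and let $R=\Phi_S\,(I-W_S)^{-1}$, read as zero when $\Phi_S=0$. Principal submatrices of a positive definite matrix are positive definite, so the Schur complement formula and Cramer's rule give
\[
\Phi_{S\cup\{j\}}=(\Phi_S-w^TRw)_+,\qquad R_{ll}\le\Phi_{S\setminus\{l\}}.
\]
In particular, the positive semidefinite matrix $R$ is bounded. The coordinates of $w$ are centered, independent, and independent of $R$. Hence
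\[
\Eb\Phi_{S\cup\{j\}}\ge\Eb\Phi_S-\sum_{l\in S}\Eb W_{jl}^2\;\Eb\Phi_{S\setminus\{l\}}\ge\Eb\Phi_S-\frac14\cdot2\,\Eb\Phi_S=\frac12\Eb\Phi_S,
\]
where the second inequality uses the induction hypothesis.
\end{proof}

We combine this with the inequality of \citet{maurey}: if $g$ is a standard Gaussian vector in $\Rb^n$ and $\cC\subseteq\Rb^n$ is closed, then
\begin{equation}\label{maurey}
\Eb\exp\bigl(\dist(g,\cC)^2/4\bigr)\le1/\Pb(g\in\cC).
\end{equation}
To recall why, let $\phi$ be the Gaussian density, $\phi_1=e^{\dist(\cdot,\cC)^2/4}\phi$ and $\phi_2=\mathbf 1_{\cC}\,\phi$. The parallelogram law gives $\phi_1(y)\phi_2(z)\le\phi(\frac{y+z}2)^2$ for all $y,z$. The Pr\'ekopa--Leindler inequality states that this implies $\int\phi_1\int\phi_2\le(\int\phi)^2$, which is \eqref{maurey}.

\begin{lemma}\label{lem:gauss}
Let $\tau=6\sqrt{L_1N/m}$ and
\[
V=\sup_{B\in\Rb^{m_1\times m_2}}\Bigl\{\sum_{i=1}^N(g_ix_i-x_i^2)-\tau\|B\|_*\Bigr\}.
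\]
Then $\Eb e^V\le4^d$.
\end{lemma}

\begin{proof}
Call the $d$ rows and columns \emph{lines}. For a set $S$ of lines, let $T_S$ be the number of observations that fall on at least one of them. Let $D=\tau^2/4=9L_1N/m$, let $H$ be the set of lines containing more than $D$ observations, and let $J\subseteq[N]$ index the observations that avoid all lines of $H$.

Condition on $X_1,\ldots,X_N$, and let $\cC=\{y\in\Rb^J:\|\sum_{i\in J}y_iX_i\|\le\tau\}$. Lemma~\ref{lem:smallball} applies to $\tau^{-1}\sum_{i\in J}g_iX_i$ and gives $\Pb(g_J\in\cC)\ge2^{-d}$. For $y\in\cC$, extended by zero outside $J$, and for every $B$,
\[
\sum_i(g_ix_i-x_i^2)-\tau\|B\|_*\le\sum_i\bigl((g_i-y_i)x_i-x_i^2\bigr)\le\frac14\sum_i(g_i-y_i)^2,
\]
by duality of the spectral and nuclear norms. Thus $4V\le\dist(g_J,\cC)^2+\sum_{i\notin J}g_i^2$. By \eqref{maurey} and $\Eb e^{g_i^2/4}=\sqrt2$, the conditional mean of $e^V$ is at most $2^d\,2^{T_H/2}$.

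Every observation lies on two lines, so $2T_H\ge D|H|$, that is, $T_H/2\le T_H-D|H|/4$. For a fixed $S$, Assumption~\ref{as:sampling} gives $\Eb2^{T_S}\le(1+L_1|S|/m)^N\le e^{D|S|/9}\le2^{D|S|/4}$. Summing over the possible values of $H$,
\[
\Eb2^{T_H/2}\le\sum_S\Eb2^{T_S-D|S|/4}\le2^d.\qedhere
\]
\end{proof}

\subsubsection{Comparison with Gaussian multipliers}

The next lemma is a one-coordinate form of the classical contraction and comparison principles \citep[Chapter 4]{lt}. We include a proof of the exact version we use.

\begin{lemma}\label{lem:compare}
Let $u$ and $x$ be bounded real functions on a set $\cB$. Let $f$ be a random function with $f(0)=0$ that is $\ell$-Lipschitz on an interval containing $0$ and the range of $x$, where $\Eb e^{32\ell^2}\le2$. If $\varepsilon$ is an independent uniform sign and $g$ is a standard Gaussian, then
\[
\Eb\sup_{\cB}e^{u+\varepsilon f(x)}\le\Eb\sup_{\cB}e^{u+gx}.
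\]
\end{lemma}

\begin{proof}
Put $F(s)=\sup_{\cB}e^{u+sx}$ and $\psi(s)=F(s)+F(-s)$. The function $\psi$ is even and convex, hence nondecreasing on $[0,\infty)$. Let $p$ be any value of $e^{u+f(x)}$ and $q$ any value of $e^{u-f(x)}$. The Lipschitz property gives $p,q\le b:=F(\ell)\vee F(-\ell)$ and $pq\le F(\ell)F(-\ell)$. Since $(b-p)(b-q)\ge0$, we obtain $p+q\le b+pq/b\le\psi(\ell)$. It therefore suffices to show that $\Eb\psi(\ell)\le\Eb\psi(g)$.

For $t\ge0$, Markov's inequality gives
\[
\Pb(4\ell>1+t)\le2e^{-2(1+t)^2}\le\sqrt{2/\pi}\,e^{-(1+t)^2/2}\le\Pb(t<|g|\le t+1).
\]
So $\ell$ is stochastically dominated by $(1+|g|)/4$, and $\Eb\psi(\ell)\le\frac12\psi(\frac12)+\frac12\Eb\psi(g/2)\le\Eb\psi(g)$. The last step uses $\Eb|g|\ge\frac12$ and Jensen's inequality.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:loss}}

Let $\cB=\{B:\|B\|_\infty\le2a\}$ and $\zeta_i=Y_i-\la X_i,\Ab\ra$, and define
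\[
f_i(t)=6\zeta_it-2t^2.
\]
Since $|\zeta_i|\le|\xi_i|+2a$, the function $f_i$ is $\ell_i$-Lipschitz on $[-2a,2a]$ with $\ell_i=6|\xi_i|+20a$. By Assumption~\ref{as:noise}, $\Pb(|\xi_i|>\sigma t\mid X_i)\le2e^{-t^2/(4L_3^2)}$ for $t\ge0$. Hence $\Eb[e^{32\ell_i^2}\mid X_i]\le2$ when $\sigma$ equals a small enough constant $\sigma_0=\sigma_0(L_3)$. We may assume that $\sigma=\sigma_0$, because the assumptions and \eqref{loss} are unchanged when the responses, the matrices $A,A_k$ and the numbers $a,v,h,\lambda$ are multiplied by a common positive factor.

With $\tau$ and $V$ as in Lemma~\ref{lem:gauss}, put
\begin{align*}
Z&=\sup_{B\in\cB}\Bigl\{\sum_i\bigl(f_i(x_i)-\Eb f_i(x_i)-x_i^2-\Eb x_i^2\bigr)-2\tau\|B\|_*\Bigr\},\\
U&=\sup_{B\in\cB}\Bigl\{\sum_i\bigl(\varepsilon_if_i(x_i)-x_i^2\bigr)-\tau\|B\|_*\Bigr\}.
\end{align*}
We claim that
\begin{equation}\label{chain}
\Eb e^{Z/2}\le\Eb e^U\le\Eb e^V\le4^d.
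\end{equation}
For the first inequality, mark an independent copy of the data by primes. By Jensen's inequality, $\Eb e^{Z/2}$ can only increase if $\Eb f_i(x_i)$ and $\Eb x_i^2$ are replaced by $f_i'(x_i')$ and $(x_i')^2$. Exchanging observation $i$ with its copy changes the sign of $f_i(x_i)-f_i'(x_i')$ and preserves $x_i^2+(x_i')^2$, so we may then multiply each of these differences by $\varepsilon_i$. The resulting supremum is at most $U+U'$, where $U'$ is formed from the copy and the signs $-\varepsilon_i$. As $U'$ has the law of $U$, Cauchy--Schwarz gives $\Eb e^{(U+U')/2}\le\Eb e^U$.

For the second inequality, condition on $X_1,\ldots,X_N$ and replace $\varepsilon_if_i(x_i)$ by $g_ix_i$ for one index at a time. Each replacement is an application of Lemma~\ref{lem:compare}, with the variables of the other indices held fixed and all remaining terms collected in $u$. The third inequality is Lemma~\ref{lem:gauss}.

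By \eqref{chain} and Markov's inequality, $\Pb(Z>6d)\le4^de^{-3d}\le e^{-d}$. Suppose that $Z\le6d$, let $\|A\|_\infty\le a$, and take $B=A-\Ab\in\cB$. Expanding the squares in $\cL$ gives
\[
\sum_i\bigl(f_i(x_i)-x_i^2\bigr)=-3N\bigl(\cL(A)-\cL(\Ab)\bigr).
\]
Assumptions \ref{as:sampling}--\ref{as:hetero} give
\[
\sum_i\Eb\bigl(f_i(x_i)+x_i^2\bigr)
=6N\Bigl\la\sum_k\alpha_kP^{(k)}\odot(A_k-\Ab),B\Bigr\ra-\sum_i\Eb x_i^2
\le\frac{6NL_4a}{\sqrt{Nm}}\|B\|_*-\frac N\kappa\|B\|_F^2.
\]
Substituting both into $Z\le6d$, we conclude that
\[
\cL(A)-\cL(\Ab)\ge\frac{\|B\|_F^2}{3\kappa}-\frac{2L_4a+4\sqrt{L_1}}{\sqrt{Nm}}\|B\|_*-\frac{2d}N.
\]
Take $C_0=4L_4+8\sqrt{L_1}/\sigma_0$. The coefficient of $\|B\|_*$ is then at most $\lambda/2$ in absolute value, and $\kappa\lambda^2\ge64L_1M/N\ge2d/N$. This proves \eqref{loss}.\qed

\end{document}
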